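# The Optimal Order of Volume Decrease for Ellipsoid Algorithms with Uniformly Sampled Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the volume estimate behind the probabilistic Ellipsoid Algorithm (EA) of [8] can be improved for the uncertain inequality $\Delta^T(x-x^*)\le r$, where $\Delta$ is uniformly distributed over a norm ball in $\mathbb R^N$. The EA lowers the logarithm of the volume by about $1/(2N)$ per correction step. We allow any enclosing ellipsoid at each iteration, and the joint use of up to $m$ stored samples. For $N\ge81$ and $m\le N/16$ we prove that the expected decrease is $O((\sqrt N+m)/N)$ per sample, apart from a term due to the initial ellipsoid. This order is attained when $r=0$. For $m=1$ it is attained by a closed-form update that is faster than the minimum-volume update by a factor of order $\sqrt N$. When $r>0$, alternating this update with the EA replaces the factor $2N$ in the bound of [8] by $10\sqrt{N+1}$, in expectation and up to an additive $O(N^2\ln N)$. Our limit concerns the enclosing volume, and not the time needed to hit a feasible point.

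**keywords:** probabilistic robustness, ellipsoid algorithm, lower bounds, robust LMIs.

## 1 Introduction

Kanev, De Schutter and Verhaegen [8] proposed the EA for robust LMIs as a replacement for the subgradient iterations of [16, 7]. It handles one random constraint at a time and maintains an ellipsoid around the solution set $\mathcal S$. Each correction step multiplies the volume by at most $e^{-1/(2N)}$, so the number of corrections is at most $2N\ln(\operatorname{vol}E^{(0)}/\operatorname{vol}\mathcal S)$. The same estimate governs the time needed to certify that $\mathcal S$ is small [15].

Two ways of lowering the factor $2N$ suggest themselves. One is to choose a better ellipsoid, for example through deep cuts [4, 2]. The other is to use several constraints together. Cutting plane methods such as [6] do the latter, and with $O(N)$ stored cuts a constant volume factor per cut is possible on average [19]. We ask what these two devices can achieve when the constraints are sampled independently.

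The known limits do not answer this question. The minimum-volume update is optimal for a single step [18], but need not be optimal over many steps. The oracle bounds of [14] allow a constant factor per cut. The memory bounds of [12, 3, 13] use specially constructed oracles, and concern algorithms with too few bits to hold an ellipsoid. Closest in spirit is the lower bound of [11] for the online ellipsoidal rounding of a convex hull, where the points are chosen by an adversary.

We study a linear inequality with uniformly distributed, norm-bounded coefficients. In the range $N\ge81$, $m\le N/16$, we show that shrinking the ellipsoid by a large factor $R$ in every direction takes at least of the order of

$$\min\{N^{3/2},\,N^2/m\}\,\ln R$$

samples, however the ellipsoids and the stored samples are chosen. The corresponding volume decrease is achieved when $\mathcal S$ is a point. On these problems the exponent 2 of the EA can thus be lowered to $3/2$ without storing any sample. Storing up to $\sqrt N$ samples gains only a constant factor, and a constant volume factor per sample requires $m$ of order $N$. To our knowledge both the limit and the matching rates are new.

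Several ingredients are borrowed. Forming ellipsoids from products of valid linear inequalities goes back at least to [5], and updates with separate linear and quadratic weights appear in [17]. We use randomized projections as in [9], and our covariance estimate is modelled on the self-balancing walk of [1].

Section 2 states the problem and reviews the minimum-volume update. Section 3 proves the limit, and Section 4 shows that it is attained. Section 5 compares the bounds numerically, and Section 6 gives conclusions.

## 2 Introduction to the Problem

### 2.1 Notation and Problem Formulation

Throughout, $N\ge2$, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max(a,0)$. Projectors are orthogonal. By $\operatorname{rad}K$ we denote the radius of a ball with the same volume as $K$. Ellipsoids are bounded and have non-empty interior. Each is of the form $\{q\le0\}$ with $q(y)=y^TAy-2b^Ty-c$ and $A\succ0$. We call $A$ the matrix of $q$, and note that

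$$\operatorname{rad}\{q\le0\}=(-\min q)^{1/2}(\det A)^{-1/(2N)}.\tag{1}$$

Let $\boldsymbol\Delta$ be the unit ball of an arbitrary norm on $\mathbb R^N$, let $x^*\in\mathbb R^N$, and let $r\ge0$. We consider the scalar robust LMI

$$U(x,\Delta)=\Delta^T(x-x^*)-r\le0\quad\text{for all }\Delta\in\boldsymbol\Delta.\tag{2}$$

Its solution set is $\mathcal S=x^*+r\boldsymbol\Delta^\circ$, where $\boldsymbol\Delta^\circ$ is the polar body. The samples $\Delta^{(0)},\Delta^{(1)},\dots$ are independent and uniform on $\boldsymbol\Delta$. The following assumption is in force throughout.

**Assumption 1** *The ellipsoid $E^{(0)}=\{x:(x-x^{(0)})^TP_0^{-1}(x-x^{(0)})\le1\}$ contains $\mathcal S$, and $\vartheta^2\triangleq(x^*-x^{(0)})^TP_0^{-1}(x^*-x^{(0)})<1$.*

We study all methods of the following form, started with an empty store $B^{(0)}$.

**Algorithm 1 (Ellipsoid Scheme with $m$ Samples)** Given $E^{(i)}$ and a set $B^{(i)}$ of at most $m-1$ earlier samples:

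*Step 1:* Draw $\Delta^{(i)}$ and put $B=B^{(i)}\cup\{\Delta^{(i)}\}$.

*Step 2:* Choose any ellipsoid $E^{(i+1)}\supseteq\{x\in E^{(i)}:U(x,g)\le0\text{ for all }g\in B\}$.

*Step 3:* Choose any $B^{(i+1)}\subseteq B$ with at most $m-1$ elements.

The choices may be randomized. They may depend measurably on the problem data and on the whole past, but not on future samples. Central cuts, deep cuts, batches and sliding windows of samples are all covered. Progress is measured by

$$L_n\triangleq\ln\frac{\operatorname{vol}E^{(0)}}{\operatorname{vol}E^{(n)}}.$$

An affine change of $x$, with the dual change of $\Delta$, preserves this setting. We therefore normalize so that

$$x^*=0,\qquad\mathbb E\,\Delta\Delta^T=I.$$

**Lemma 1** *There is an absolute constant $\Gamma\ge1$ such that, for every unit vector $a$ and every projector $\Pi$ of rank 5,*

$$\mathbb E(a^T\Delta)^4\le\Gamma,\qquad\mathbb E\big(\|\Pi\Delta\|^2/5\big)^{-2}\le\Gamma.\tag{3}$$

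**Proof:** We use three facts from [10, Section 5]. Marginals of a log-concave density are log-concave. A centered log-concave random variable of unit variance has fourth moment bounded by an absolute constant. A centered log-concave density on $\mathbb R^k$ with identity covariance is bounded by a constant depending only on $k$. The lemma follows, since $\|y\|^{-4}$ is integrable near the origin of $\mathbb R^5$. ■

### 2.2 The Minimum-Volume Update

Consider an ellipsoid with center $x$ and shape matrix $P$. The *depth* of a sample is $\alpha=U(x,\Delta)/\sqrt{\Delta^TP\Delta}$. In suitable affine coordinates the ellipsoid is $\|\xi\|\le1$ and the constraint is $\xi_1+\alpha\le0$. For $\nu,\zeta\ge0$, the function

$$\|\xi\|^2-1+(\xi_1+\alpha)\big(\nu(\xi_1+1)+2\zeta\big)\tag{4}$$

is at most $\|\xi\|^2-1$ on their intersection. It therefore defines an ellipsoid allowed in Step 2, with $x^*$ still in its interior. Completing the square gives its center and shape matrix:

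$$x^+=x-\frac{\lambda}{1+\nu}\frac{P\Delta}{\sqrt{\Delta^TP\Delta}},\qquad P^+=\delta\Big(P-\frac{\nu}{1+\nu}\frac{P\Delta\Delta^TP}{\Delta^TP\Delta}\Big).\tag{5}$$

Here $\lambda=\nu(1+\alpha)/2+\zeta$ and $\delta=1-\alpha(\nu+2\zeta)+\lambda^2/(1+\nu)$. The minimum of (4) is $-\delta$.

The minimum-volume update [4] leaves the ellipsoid unchanged if $\alpha\le-1/N$. Otherwise it is (5) with

$$\zeta=0,\qquad1+\nu=\frac{(N+1)(1+\alpha)}{(N-1)(1-\alpha)},\qquad\delta=\frac{N^2(1-\alpha^2)}{N^2-1}.$$

For later comparison, we record that it keeps the order $1/N$ of the EA.

**Lemma 2** *With minimum-volume updates and $m=1$, we have $L_n\le n\ln\frac{N+1}{N-1}+N\ln\frac1{1-\vartheta^2}$.*

**Proof:** As a function of $\alpha$, the quantity $\ln(1+\nu)+N\ln\delta$ is largest at $\alpha=1/N$, where it equals $2\ln\frac{N+1}{N-1}$. Summing over the updates,

$$L_n=\tfrac12\sum\big(\ln(1+\nu)-N\ln\delta\big)\le n\ln\tfrac{N+1}{N-1}-N\sum\ln\delta.$$

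Start from the quadratic of $E^{(0)}$ with minimum $-1$. Each update multiplies the minimum by $\delta$ and does not increase the value at $x^*$. Hence $\prod\delta\ge1-\vartheta^2$. ■

## 3 A Limit for All Ellipsoid Schemes

Define

$$C_0\triangleq\frac N2\ln\frac{\operatorname{Tr}(P_0^{-1})(\det P_0)^{1/N}}{N(1-\vartheta^2)}.$$

If $E^{(0)}$ is a ball in the normalized coordinates, then $C_0=\frac N2\ln\frac1{1-\vartheta^2}$.

**Theorem 1 (Limit on the Volume Decrease)** *Let $N\ge81$, $1\le m\le N/16$ and $r\ge0$. For every scheme of the form of Algorithm 1 applied to (2), and every stopping time $T$ with finite mean,*

$$\mathbb E\max_{n\le T}L_n\le16\,\Gamma\,\frac{\sqrt N+m}{N}\,\mathbb ET+C_0.$$

*In particular, the expected number of samples needed to reach $L_n\ge L$ is at least $N(L-C_0)/(16\Gamma(\sqrt N+m))$.*

The volume cannot be bounded step by step, because a scheme may first enlarge or distort its ellipsoid and profit from this later. We construct a potential that accounts for such moves. The first lemma, a form of the S-procedure, fixes the scale of the defining quadratics.

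**Lemma 3** *Let $Y\ne\{0\}$ be a subspace and $K$ a set with $K+Y=K$. Let $E=\{q\le0\}$ and $E'\supseteq E\cap K$ be ellipsoids. Then $E'=\{q'\le0\}$ for a quadratic $q'$ such that*

$$q'\le q\ \text{ on }E\cap K,\qquad y^TA'y\le y^TAy\ \text{ for }y\in Y,\tag{6}$$

*where $A$ and $A'$ are the matrices of $q$ and $q'$.*

**Proof:** Scale $q'$ so that the maximum of $y^TA'y/y^TAy$ over $Y\setminus\{0\}$ equals 1, and let $y$ attain it. For $x\in E\cap K$, the line $x+\mathbb Ry$ lies in $K$ and meets $E$ in a segment containing $x$. At the endpoints, $q=0$ and $q'\le0$. Since $q'-q$ is affine on this line, $q'(x)\le q(x)$. ■

Call $(q,B)$ a *state* if $q$ is a quadratic with matrix $A\succ0$ and $q(0)\le-1$, and $B$ is a set of $k\le m$ linearly independent vectors. Put

$$K_B=\{x:g^Tx\le0\ \ \forall g\in B\},\qquad Y_B=\{x:g^Tx=0\ \ \forall g\in B\}.$$

Let the columns of $G$ be the elements of $B$, and let those of $V$ be an orthonormal basis of $Y_B$. For $\tau>0$ put $q_\tau=q+\tau\|\cdot\|^2$ and $H=A+\tau I$, and define

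$$D_B=\det(G^TG)\det(V^THV),\qquad\rho_B^2=-\min_{Y_B}q_\tau\ge1,$$

$$t_{B,h}=\max\{-h^Tx:\ x\in Y_{B\setminus\{h\}},\ q_\tau(x)\le0\}>0\qquad(h\in B).$$

With $\kappa=m+\sqrt N$, the potential is $\Psi=\min_{\tau>0}\Psi_\tau$, where

$$\Psi_\tau(q,B)=\ln D_B-(\kappa-k)\ln\rho_B^2-2\sum_{h\in B}\ln t_{B,h}-\frac N2\ln\tau.\tag{7}$$

The minimum is attained. Indeed, $\Psi_\tau$ is continuous in $\tau$, and its two middle terms are bounded below by their values at $\tau=0$. The sum of the other two terms tends to $+\infty$ as $\tau\to0$, and also as $\tau\to\infty$ because $N-k>N/2$.

We first compute the effect of adding a vector. Let $W_B=V(V^THV)^{-1}V^T$. The space $Y_B$ can be parametrized by $\xi\in Y_B$ so that

$$x=\rho_BW_B^{1/2}(\xi-u),\qquad q_\tau(x)=\rho_B^2(\|\xi\|^2-1),\tag{8}$$

where $u\in Y_B$ and $\|u\|<1$.

Let $g\notin\operatorname{span}B$ and $B^+=B\cup\{g\}$. Put $s=\|W_B^{1/2}g\|$, $\omega=W_B^{1/2}g/s$ and $\alpha=-\omega^Tu$. Then $g^Tx=\rho_Bs(\omega^T\xi+\alpha)$, and

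$$\rho_{B^+}^2=\rho_B^2(1-\alpha^2),\qquad t_{B^+,g}=\rho_Bs(1-\alpha),\qquad D_{B^+}=s^2D_B.$$

For the last identity, note that $\det(G^TG)$ is multiplied by $\|V^Tg\|^2$. By the cofactor formula, $\det(V^THV)$ is multiplied by $s^2/\|V^Tg\|^2$. Substitution in (7) gives

$$\Psi_\tau(q,B^+)-\Psi_\tau(q,B)=-(\kappa-k-1)\ln(1-\alpha^2)-2\ln(1-\alpha)+2\sum_{h\in B}\ln\frac{t_{B,h}}{t_{B^+,h}}.\tag{9}$$

**Lemma 4** *The potential has the following properties.*

- *(i) If $q'$ satisfies (6) with $K=K_B$ and $Y=Y_B$, then $(q',B)$ is a state and $\Psi(q',B)\le\Psi(q,B)$.*
- *(ii) Removing a vector from $B$ increases $\Psi$ by at most $1/\sqrt N$.*
- *(iii) $\Psi(q,\emptyset)\ge N\ln2-N\ln\operatorname{rad}\{q\le0\}$.*

**Proof:** It suffices to prove each claim for fixed $\tau$.

(i) We have $q'(0)\le q(0)$, and $D_B$ does not increase. The points that attain $\rho_B$ and the $t_{B,h}$ for $q$ lie in $\{q\le0\}\cap K_B$, where $q'_\tau\le q_\tau$. These quantities therefore do not decrease.

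(ii) The sum in (9) is non-negative, and $\kappa-k-1\ge\sqrt N$ when $|B^+|\le m$. Hence

$$\Psi_\tau(q,B)-\Psi_\tau(q,B^+)\le-\sqrt N\alpha^2-2\alpha\le1/\sqrt N.$$

(iii) Applying $a+\tau\ge2\sqrt{a\tau}$ to the eigenvalues of $A$ gives

$$\ln\det H-\tfrac N2\ln\tau\ge N\ln2+\tfrac12\ln\det A.$$

Moreover $1\le\rho_\emptyset^2\le-\min q$ and $\kappa\le N/2$. Now use (1). ■

It remains to control the arrival of a fresh sample.

**Lemma 5** *Let $N\ge20$, $0\preceq M\preceq I$ and $\operatorname{Tr}M\ge N/4+2$. Let $\Pi$ be a projector of rank at most 2, and put $p=\|\Pi M^{1/2}\Delta\|/\|M^{1/2}\Delta\|$. Then*

$$\mathbb E\frac{p^2}{1-p^2}\le\frac{8\Gamma}N.$$

**Proof:** The ratio equals $\Delta^TM_1\Delta/\Delta^TM_2\Delta$, where $M_1=M^{1/2}\Pi M^{1/2}$ and $M_2=M-M_1$. Since $\operatorname{Tr}M_1\le2$, Minkowski's inequality and (3) give $\mathbb E(\Delta^TM_1\Delta)^2\le4\Gamma$.

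Let $d=\operatorname{Tr}M_2\ge N/4\ge5$. The matrix $5M_2/d$ has trace 5 and eigenvalues in $[0,1]$, so it is a convex combination of projectors of rank 5. Jensen's inequality and (3) give $\mathbb E(\Delta^TM_2\Delta)^{-2}\le\Gamma/d^2$. The Cauchy–Schwarz inequality finishes the proof. ■

**Lemma 6** *Under the hypotheses of Theorem 1, every state with $k\le m-1$ satisfies*

$$\mathbb E\big(\Psi(q,B\cup\{\Delta\})-\Psi(q,B)\big)_+\le\frac{14\Gamma}{\sqrt N}+\frac{16\Gamma m}{N}.$$

**Proof:** Let $\tau$ minimize $\Psi_\tau(q,B)$. The increase of $\Psi$ is at most (9), taken at this $\tau$ with $g=\Delta$. We proceed in three steps.

*(a) The trace of $\tau W_B$ is large.* For $\lambda>1$, convexity and $q(0)<0$ give $q_{\lambda\tau}(x/\lambda)\le q_\tau(x)/\lambda$. So replacing $\tau$ by $\lambda\tau$ divides $\rho_B^2$ and each $t_{B,h}$ by at most $\lambda$. By minimality,

$$0\le\ln D_B(\lambda\tau)-\ln D_B(\tau)+(\kappa+k-N/2)\ln\lambda.$$

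Divide by $\ln\lambda$ and let $\lambda\downarrow1$. Since $m\le N/16$ and $N\ge81$, we obtain

$$\operatorname{Tr}(\tau W_B)\ge N/2-\kappa-k\ge N/2-2m-\sqrt N+1\ge N/4+2.$$

The formula $g^TW_Bg=\max_{y\in Y_B}(2g^Ty-y^THy)$ shows that $W_B\preceq W_{B\setminus\{h\}}\preceq I/\tau$. Thus Lemma 5 applies to $\tau W_B$ and to each $\tau W_{B\setminus\{h\}}$. With $\varepsilon=8\Gamma/N$ and $\Pi$ the projector onto the span of $u$, it gives

$$\mathbb E\frac{\alpha^2}{1-\alpha^2}\le\varepsilon.$$

*(b) The lengths $t_{B,h}$ change little.* Fix $h\in B$ and use the coordinates (8) for the set $B\setminus\{h\}$, with the corresponding $u$ and $\omega$. There $-h^Tx$ is a positive multiple of $e^T(\xi-u)$ for a unit vector $e$, so $t_{B,h}$ is attained at $\xi=e$. The new hyperplane is $\omega^T(\xi-u)=0$.

Let $\Pi$ project onto the span of $e$ and $u$, which does not depend on $\Delta$. Put $p_h=\|\Pi\omega\|$ and $\theta=1-p_h^2$, so that $\theta>0$ almost surely. Define

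$$y=-\frac{\omega^T(e-u)}{\theta}(I-\Pi)\omega,\qquad\xi=u+\theta(e-u+y).$$

Then $\omega^T(\xi-u)=0$. The vector $y$ is orthogonal to $e$ and $u$, and $\theta\|y\|^2\le(1-\theta)\|e-u\|^2$. Hence

$$\|\xi\|^2=(1-\theta)\|u\|^2+\theta-\theta(1-\theta)\|e-u\|^2+\theta^2\|y\|^2\le1.$$

Since $e^T(\xi-u)=\theta\,e^T(e-u)$, it follows that $t_{B^+,h}\ge\theta\,t_{B,h}$. By Lemma 5,

$$\mathbb E\ln\frac{t_{B,h}}{t_{B^+,h}}\le\mathbb E\frac{p_h^2}{1-p_h^2}\le\varepsilon.$$

*(c) Summation.* The first two terms on the right of (9) equal

$$-(\kappa-k+1)\ln(1-\alpha^2)+2\ln(1+\alpha)\le(\kappa-k+1)\frac{\alpha^2}{1-\alpha^2}+2|\alpha|.$$

The positive part of (9) therefore has mean at most $(\kappa+k+1)\varepsilon+2\sqrt\varepsilon$. Finally, $\kappa+k+1\le\sqrt N+2m$ and $2\sqrt\varepsilon\le6\Gamma/\sqrt N$. ■

**Proof of Theorem 1:** Almost surely, any $m$ of the samples are linearly independent. Since $r\ge0$, Step 2 implies $E^{(i+1)}\supseteq E^{(i)}\cap K_B$. Write $E^{(i)}=\{q_i\le0\}$, where $q_0(0)=-1$ and each $q_{i+1}$ is given by Lemma 3. All pairs $(q_i,B^{(i)})$ are then states.

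Let $Z_i$ be the positive part of the change of $\Psi$ when $\Delta^{(i)}$ is added. After $n$ iterations, remove the samples that are still stored. Each of the $n$ samples has then been removed once, so Lemma 4 gives

$$N\ln2-N\ln\operatorname{rad}E^{(n)}\le\Psi(q_n,\emptyset)\le\Psi(q_0,\emptyset)+\sum_{i<n}\big(Z_i+N^{-1/2}\big).$$

The matrix of $q_0$ is $A_0=P_0^{-1}/(1-\vartheta^2)$. For $\tau=\operatorname{Tr}(A_0)/N$, the arithmetic–geometric mean inequality gives $\Psi(q_0,\emptyset)\le N\ln2+\frac N2\ln\tau$. Since $N\ln\operatorname{rad}E^{(0)}=\frac12\ln\det P_0$, we obtain

$$L_n\le C_0+\sum_{i<n}\big(Z_i+N^{-1/2}\big).$$

The right-hand side increases with $n$. The event $\{T>i\}$ and the state $(q_i,B^{(i)})$ are determined before $\Delta^{(i)}$ is drawn. Taking expectations at $n=T$ and applying Lemma 6 conditionally proves the theorem. ■

The proof uses the distribution only through (3) and the linear independence of the samples. It remains valid if $r$ is replaced by any non-negative function of $\Delta$.

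Theorem 1 limits arguments that, like the one in [8], bound the running time through the volume of the enclosing ellipsoid. It does not bound the time at which a center first enters $\mathcal S$, since Algorithm 1 may place the center anywhere.

## 4 Attaining the Limit

### 4.1 One Sample at a Time

The following update contracts one axis by a relative amount of order $N^{-1/2}$. This may increase the volume for a while, and it pushes the center away from $x^*$. Later random cuts are then deeper, and the linear term in (4) uses their depth to recover the loss.

**Algorithm 2 (Long-Step Ellipsoid Algorithm)** Let $\mu=1/(2\sqrt{N+1})$. Given $x^{(i)}$ and $P_i$:

*Step 1:* Draw $\Delta^{(i)}$ and compute its depth $\alpha$.

*Step 2:* Whether or not the constraint is violated, apply (5) with $\nu=\mu$ and $\zeta=\alpha_+$.

An iteration costs $O(N^2)$ operations. It uses only the sampled half-space, and requires no knowledge of $x^*$, $r$ or $\boldsymbol\Delta$.

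**Theorem 2 (Rate of the Long-Step Algorithm)** *For problem (2) with $N\ge2$ and $r\ge0$, the ellipsoids of Algorithm 2 contain $\mathcal S$ and satisfy*

$$\mathbb E\operatorname{rad}E^{(n)}\le\sqrt{N+1}\,\exp\Big(-\frac{n}{5N\sqrt{N+1}}\Big)\operatorname{rad}E^{(0)}+30N^{5/2}\operatorname{rad}\mathcal S.$$

**Proof:** Containment was shown in Section 2.2. Write the current quadratic as $q(y)=y^TAy-2b^Ty-c$, starting with $A_0=P_0^{-1}$. Put

$$\rho^2=c+b^TA^{-1}b,\quad s=\sqrt{\Delta^TA^{-1}\Delta},\quad g=\Delta/s,\quad\hat r=r/s,\quad\beta=g^TA^{-1}b.$$

Then $\rho\alpha=\beta-\hat r$, and $\rho^2$ times the function (4) is

$$q(y)+(g^Ty-\hat r)\big(\mu(g^Ty-\beta+\rho)+2(\beta-\hat r)_+\big).$$

Its coefficients are

$$A'=A+\mu gg^T,\qquad c'=c+\hat r\big(\mu(\rho-\beta)+2(\beta-\hat r)_+\big),$$

$$b'=\Big(b-\frac{1-\mu}2\beta g\Big)-\frac{\mu\rho+|\beta|}2\,g+\chi g,\tag{10}$$

where $\chi=\mu\hat r/2+\beta_+-(\beta-\hat r)_+\in[0,2\hat r]$. In particular, $\det A'=(1+\mu)\det A$.

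Since $\boldsymbol\Delta$ is symmetric, we may generate each sample as an independent random sign times a uniform vector. Condition on all these uniform vectors. The sequences $A_i$ and $\hat r_i$ are then fixed, since they do not depend on the signs. We claim that, conditionally,

$$\mathbb E\,b_ib_i^T\preceq\sigma_i^2A_i,\qquad\mathbb Ec_i\le\sigma_i^2,\qquad\text{where }\sigma_i=1+2\sum_{j<i}\hat r_j.\tag{11}$$

This holds for $i=0$, because $\rho_0=1$ and $c_0>0$. Assume it for some $i$, drop the index, and take coordinates in which $A=I$. Then $\|g\|=1$, $\mathbb E\beta^2\le\sigma^2$ and $\mathbb E\rho^2\le(N+1)\sigma^2$. Hence $\mathbb E(\mu\rho+|\beta|)^2\le\frac94\sigma^2$.

Reversing the new sign leaves the first term of (10) unchanged and reverses the second, so their cross terms have mean zero. For a unit vector $v$, therefore,

$$\mathbb E\big(v^T(b'-\chi g)\big)^2\le\sigma^2\Big[1-(v^Tg)^2\Big(1-\frac{(1+\mu)^2}4-\frac9{16}\Big)\Big]\le\sigma^2,$$

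where we used $\mu<0.3$. Minkowski's inequality and $A\preceq A'$ give $\mathbb E\,b'b'^T\preceq(\sigma+2\hat r)^2A'$. Also $\mathbb E\beta=0$ and $2\mathbb E\beta_+=\mathbb E|\beta|\le\sigma$, so

$$\mathbb Ec'\le\sigma^2+\tfrac32\hat r\sigma\le(\sigma+2\hat r)^2.$$

This proves (11).

Now remove the conditioning. Put $R_0=\operatorname{rad}E^{(0)}$ and $\phi=(1+\mu)^{-1/(2N)}$. By (1) and (11),

$$\mathbb E\operatorname{rad}E^{(n)}\le\sqrt{N+1}\,R_0\phi^n\Big(1+2\sum_{i<n}\mathbb E\hat r_i\Big).\tag{12}$$

Given $A_i$, a comparison of volumes shows that $\operatorname{Prob}(s_i\le t)\le(t/t_i)^N$, where $t_i=R_0\phi^i\operatorname{rad}\boldsymbol\Delta$. Integration gives $\mathbb E\hat r_i\le\frac N{N-1}\,r/t_i\le2r/t_i$.

Since $\ln(1+\mu)\ge4\mu/5$, we have $\phi\le\exp(-1/(5N\sqrt{N+1}))$ and $\sum_{j\ge1}\phi^j\le5N\sqrt{N+1}$. The sum in (12) thus contributes at most $20N(N+1)\,r/\operatorname{rad}\boldsymbol\Delta$.

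By John's theorem, $F\subseteq\boldsymbol\Delta\subseteq\sqrt NF$ for a centered ellipsoid $F$. Taking polars gives $r/\operatorname{rad}\boldsymbol\Delta\le\sqrt N\operatorname{rad}\mathcal S$. The theorem follows from $N+1\le3N/2$. ■

This improves the leading term of the bound in [8] on problem (2). By an *update* we mean a long step or a correction step of the EA.

**Corollary 1** *Let $r>0$ and $J=\lceil2N^2\ln(120N^{5/2})\rceil$. Repeat the following round: make $J$ long steps, then run the EA until it has made $J$ corrections. With probability one the center eventually stays at a point of $\mathcal S$. The expected number of updates is at most*

$$10\sqrt{N+1}\,\ln\frac{\operatorname{vol}E^{(0)}}{\operatorname{vol}\mathcal S}+6J.$$

**Proof:** Number the rounds from 0, and let $p_k$ be the probability that round $k$ starts. Let $y_k$ be the mean of $\operatorname{rad}E/\operatorname{rad}\mathcal S$ at its start, counted as zero if it never starts. Then $p_k\le\min(1,y_k)$.

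The $J$ corrections of a completed round divide the radius by at least $120N^{5/2}$. With $\eta=\exp(-J/(5N\sqrt{N+1}))$, Theorem 2 gives $y_{k+1}\le(\eta y_k+p_k)/4$. Hence $y_{k+1}\le\max(\eta y_k,1)$ and $y_{k+1}\le y_k/2$.

Let $L=N\ln y_0$, which is the logarithm in the statement, and let $k_0=\lceil5\sqrt{N+1}\,L/J\rceil$. Then $y_{k_0}\le1$, so $\sum_kp_k\le k_0+2$. A round has at most $2J$ updates, which gives the bound.

The center therefore changes only finitely often. Its last value is feasible almost surely, because every point outside $\mathcal S$ violates a sample with positive probability. ■

### 4.2 Several Samples at a Time

**Theorem 3 (Optimal Order)** *Let $N\ge81$, $1\le m\le N/16$ and $r=0$. There is a constant $C_1$, independent of $n$, such that the supremum over all schemes of the form of Algorithm 1 satisfies*

$$\frac1{32\Gamma}\,\frac{\sqrt N+m}N\,n-C_1\ \le\ \sup\mathbb EL_n\ \le\ 16\Gamma\,\frac{\sqrt N+m}N\,n+C_0.$$

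**Proof:** The upper bound is Theorem 1. By Theorem 2 and Jensen's inequality, Algorithm 2 achieves

$$\mathbb EL_n\ge\frac n{5\sqrt{N+1}}-\frac N2\ln(N+1).$$

It therefore suffices to construct, for each large $n$, a scheme with $\mathbb EL_n\ge mn/(16\Gamma N)-C$. Here and below, $C$ denotes constants independent of $n$.

Put $\ell=\lceil N/m\rceil$, $k=\lfloor n/\ell\rfloor-m$ and $a=e^{k/(4\Gamma N)}$. Let $E^{(0)}=\{q_0\le0\}$. The scheme maintains a quadratic of the form

$$q(x)=q_0(x)+a\sum_{g\in\mathcal F}(g^Tx)^2+z^Tx,$$

starting from $\mathcal F=\emptyset$ and $z=0$. Since $q(x)\ge q_0(x)+z^Tx$, we have

$$\|x\|\le C(1+\|z\|)\ \text{ on }\{q\le0\},\qquad-\min q\le C(1+\|z\|)^2.\tag{13}$$

The scheme runs $\ell$ stages and then leaves the ellipsoid unchanged. Each stage has two parts.

First, collect $m$ samples. For each such $g$, let $w_g$ be the maximum of $-g^Tx$ over the current ellipsoid. Add $a\sum_g(g^Tx)(g^Tx+w_g)$ to $q$, and empty the store. The added function is non-positive on the intersection in Step 2, so the update is allowed. These samples now appear in $\mathcal F$. By (13) and the boundedness of $\boldsymbol\Delta$, the new $z$ has norm at most $Ca(1+\|z\|)$.

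Second, for each of the next $k$ samples, add $\lambda\Delta^Tx$ to $q$, where $\lambda=(-\Delta^Tz)_+/\|\Delta\|^2$. This is also allowed. By symmetry, the Cauchy–Schwarz inequality and (3), it lowers $\|z\|^2$ on average by

$$\frac12\,\mathbb E\frac{(\Delta^Tz)^2}{\|\Delta\|^2}\ \ge\ \frac{\|z\|^4}{2\,\mathbb E[(\Delta^Tz)^2\|\Delta\|^2]}\ \ge\ \frac{\|z\|^2}{2\Gamma N}.$$

The $k$ steps together thus multiply $\|z\|$ by at most $1/a$ in expectation.

Each stage therefore multiplies $\mathbb E(1+\|z\|)$ by at most $C$. Since $\ell$ does not depend on $n$, we have $\mathbb E(1+\|z\|)\le C$ at the end.

Let $G$ be the matrix formed by the first $N$ samples in $\mathcal F$. The final matrix $A$ satisfies $\det A\ge a^N(\det G)^2$. The mean of $\ln|\det G|$ is finite, since $G$ has a bounded density of bounded support and $\ln|\det G|$ is locally integrable. By (1), (13) and $\ell\le2N/m$,

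$$\mathbb EL_n\ge\frac N2\ln a-C=\frac k{8\Gamma}-C\ge\frac{mn}{16\Gamma N}-C.\qquad■$$

## 5 An Illustrative Example

Take $r=0$ and $\vartheta=1/2$, and suppose that $\operatorname{rad}E^{(0)}$ is to be reduced by a factor $10^8$. The table evaluates the estimate of [8], Lemma 2 and Theorem 2. No simulation is involved, and the last column refers to the expected radius.

| $N$ | EA (corrections) | Minimum-volume update (samples) | Algorithm 2 (samples) |
|---|---|---|---|
| 399 | $\approx5.9\times10^6$ | $\ge1.4\times10^6$ | $\le8.6\times10^5$ |
| 2499 | $\approx2.3\times10^8$ | $\ge5.6\times10^7$ | $\le1.4\times10^7$ |
| 9999 | $\approx3.7\times10^9$ | $\ge9.0\times10^8$ | $\le1.2\times10^8$ |

The first two counts grow like $N^2$. The last grows like $N^{3/2}$, up to a logarithm, and by Theorem 1 no scheme with $m=O(\sqrt N)$ can lower this exponent.

## 6 Conclusions

For the uniformly sampled inequality (2), with $N\ge81$ and $m\le N/16$, an ellipsoid scheme that uses $m$ samples at a time lowers the expected log-volume at a long-run rate of at most $O((\sqrt N+m)/N)$ per sample. The order is attained when the solution set is a point. Taking the smallest ellipsoid at every step is therefore not optimal under random sampling.

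The algorithms of Section 4 rely on the symmetry of the distribution, and we do not claim their rates for general robust LMIs. The range $m>N/16$ is left open, as are schemes that store aggregated inequalities in place of samples.

## References

[1] R. Alweiss, Y. Liu, M. Sawhney, Discrepancy Minimization via a Self-Balancing Walk, *Proceedings of STOC*, 2021.

[2] A. Ataei, Q. Wang, A Probabilistic Ellipsoid Algorithm for Linear Optimization Problems with Uncertain LMI Constraints, *Automatica*, 52, 2015, pp. 248-254.

[3] M. Blanchard, Gradient Descent is Pareto-Optimal in the Oracle Complexity and Memory Tradeoff for Feasibility Problems, arXiv:2404.06720, 2024.

[4] R. Bland, D. Goldfarb, M. Todd, The Ellipsoid Method: A Survey, *Operations Research*, 29(6), 1981, pp. 1039-1091.

[5] B. Burrell, M. Todd, The Ellipsoid Method Generates Dual Variables, *Mathematics of Operations Research*, 10(4), 1985, pp. 688-700.

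[6] G. Calafiore, F. Dabbene, A Probabilistic Analytic Center Cutting Plane Method for Feasibility of Uncertain LMIs, *Automatica*, 43(12), 2007, pp. 2022-2033.

[7] G. Calafiore, B. Polyak, Stochastic Algorithms for Exact and Approximate Feasibility of Robust LMIs, *IEEE Transactions on Automatic Control*, 46(11), 2001, pp. 1755-1759.

[8] S. Kanev, B. De Schutter, M. Verhaegen, The Ellipsoid Algorithm for Probabilistic Robust Controller Design, *Proceedings of the 41st IEEE Conference on Decision and Control*, 2002, pp. 2248-2253.

[9] D. Leventhal, A. Lewis, Randomized Methods for Linear Constraints: Convergence Rates and Conditioning, *Mathematics of Operations Research*, 35(3), 2010, pp. 641-654.

[10] L. Lovász, S. Vempala, The Geometry of Logconcave Functions and Sampling Algorithms, *Random Structures & Algorithms*, 30(3), 2007, pp. 307-358.

[11] Y. Makarychev, N. Manoj, M. Ovsiankin, Near-Optimal Streaming Ellipsoidal Rounding for General Convex Polytopes, arXiv:2311.09460, 2023.

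[12] A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient Convex Optimization Requires Superlinear Memory, arXiv:2203.15260, 2022.

[13] M. Menart, A. Nikolov, O. Shamir, Stronger Memory-Query Tradeoffs for Convex Optimization: The Limitations of Subquadratic Memory, arXiv:2607.24827, 2026.

[14] A. Nemirovsky, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Oishi, Polynomial-Time Algorithms for Probabilistic Solutions of Parameter-Dependent Linear Matrix Inequalities, *Automatica*, 43(3), 2007, pp. 538-545.

[16] B. Polyak, R. Tempo, Probabilistic Robust Design with Linear Quadratic Regulators, *Systems & Control Letters*, 43(5), 2001, pp. 343-353.

[17] A. Rodomanov, Y. Nesterov, Subgradient Ellipsoid Method for Nonsmooth Convex Problems, arXiv:2106.13340, 2021.

[18] M. Todd, On Minimum Volume Ellipsoids Containing Part of a Given Ellipsoid, *Mathematics of Operations Research*, 7(2), 1982, pp. 253-261.

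[19] P. Vaidya, A New Algorithm for Minimizing Convex Functions over Convex Sets, *Mathematical Programming*, 73, 1996, pp. 291-341.
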